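\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}

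\title{Integral Tests for Strict Comparison and the Principle of Optimality in Recursive Control with Jumps and Non-Lipschitz Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for the strict comparison theorem for backward stochastic differential equations with jumps. First, let the generator be deterministic, depend only on the two martingale integrands, grow at most quadratically and satisfy a one-sided jump condition of Royer's type. We prove that ordered solutions cannot separate after meeting if and only if an explicit integral built from the generator diverges. Second, we consider recursive control problems with Lipschitz forward coefficients, whose generators are nondecreasing in the jump variable and have prescribed concave moduli of continuity. One integral test, involving the moduli and the L\'evy measure, is necessary and sufficient for each of three properties to hold throughout this class: strict comparison, Bellman's principle of optimality, and the strong maximum principle for the value functions, which solve a Hamilton--Jacobi--Bellman integro-differential equation. For a modulus \(\varpi\) in the Brownian variable alone, the test is \(\int_0 r\varpi(r)^{-2}\dd r=\infty\). Osgood's condition is not sufficient, even for the heat equation with a gradient term.
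\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic recursive control problem with jumps, the payoff of a control is the initial value of a backward stochastic differential equation (BSDE). The value function solves a Hamilton--Jacobi--Bellman (HJB) integro-differential equation
\begin{equation}\label{eq:hjb}
\left\{
\begin{aligned}
&\Hop[u]:=\partial_tu+\sup_{v\in U}\bigl\{\Aop u+\Bop u+f(t,x,u,\sigma^\top Du,\Cop u,v)\bigr\}=0
&&\text{in }[0,T)\times\R^{d'},\\
&u(T,\cdot)=h&&\text{in }\R^{d'},
\end{aligned}
\right.
\end{equation}
where, with \(b,\sigma\) evaluated at \((t,x,v)\) and \(\gamma\) at \((t,x,v,e)\),
\begin{align*}
\Aop u&=\tfrac12\tr(\sigma\sigma^\top D^2u)+\langle b,Du\rangle,\\
\Bop u&=\int_E\bigl(u(t,x+\gamma)-u(t,x)-\langle Du(t,x),\gamma\rangle\bigr)\lambda(\dd e),\\
\Cop u&=\int_E\bigl(u(t,x+\gamma)-u(t,x)\bigr)\ell(e)\lambda(\dd e).
\end{align*}
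Wu and Zhang \cite{WZ} recently proved the dynamic programming identity and a comparison principle for \eqref{eq:hjb} when \(f\) is only uniformly continuous in its Brownian and jump arguments. The use of this identity in control rests on a further fact, Bellman's principle of optimality: a control that is optimal today remains optimal tomorrow. Our objective is to determine exactly how much regularity of \(f\) this principle requires.

The property behind it is the \emph{strict comparison theorem}, which says that ordered terminal values with the same initial value must coincide. It also expresses the absence of arbitrage in nonlinear pricing \cite{EPQ}, and it is an axiom of the nonlinear expectations of Coquet, Hu, M\'emin and Peng \cite{CHMP}. For Lipschitz generators it is proved by linearization and an equivalent change of measure. See El Karoui, Peng and Quenez \cite{EPQ} for the Brownian case, and Royer \cite{Royer}, Quenez and Sulem \cite{QS} and Nie and Rutkowski \cite{NR} for equations with jumps. Ma and Yao \cite{MY} treated locally Lipschitz quadratic generators. The link with equations such as \eqref{eq:hjb} is due to Peng \cite{Peng}, Barles, Buckdahn and Pardoux \cite{BBP}, and Li and Peng \cite{LP}.

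For uniformly continuous generators, uniqueness, ordinary comparison and the dynamic programming identity remain valid; see Jia \cite{Jia} and \cite{WZ}. Strict comparison may fail, as Jia observed. For instance, \(Y_t=W_t^4/4\) and \(Y_t'=0\) both solve the BSDE with generator \(-\frac32|z|^{2/3}\). An analytic counterpart is the finite-time extinction for viscous Hamilton--Jacobi equations with a sublinear power of the gradient, found by Benachour, Lauren\c{c}ot and Schmitt \cite{BLS}. For uniformly elliptic equations with a gradient term \(\varpi(|Du|)\), the Harnack inequality of Julin \cite{Julin} ties the strong maximum principle to Osgood's condition \(\int_0\dd r/\varpi(r)=\infty\). Related parabolic estimates are due to Arya and Julin \cite{AJ}. To our knowledge, the boundary between validity and failure of strict comparison has not been identified, with or without jumps.

The first difficulty is that a non-Lipschitz generator has no bounded linearization. In \cite{WZ}, the modulus is bounded by a linear function plus a small constant. This proves ordinary comparison, but a fixed constant error destroys strict inequalities. We use the same affine bounds, choosing a different one at each size of the difference of the two solutions. A concave change of unknown, in the tradition of Osgood's argument, absorbs all the errors and produces a supermartingale.

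The second difficulty is necessity. We need two solutions that separate from a common initial value, and there is no first scale at which to begin the construction. For a given generator we concatenate infinitely many stages accumulating at time zero. For the HJB equation we need a Markovian example with Lipschitz coefficients, and we obtain it from the minimum of a sequence of increasingly steep barriers.

The main results are two equivalences. Theorem~\ref{thm:strict} concerns an individual generator \(g(z,\psi)\), where \(\psi\in L^2(\lambda)\) is the jump integrand. The generator is independent of \((\omega,t,y)\), has at most quadratic growth and satisfies the one-sided condition (G2) below; no continuity is assumed. Ordered solutions cannot separate after meeting if and only if \(\int_0\dd r/\Psi_g(r)=\infty\), with \(\Psi_g\) given by \eqref{eq:Psig}. If the integral converges, there are two solutions with the same initial value that are almost surely strictly ordered at all later times.

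Theorem~\ref{thm:equiv} concerns the control problems of \cite{WZ} with a fixed weight \(\ell\), whose generators have given concave moduli \(\varpi_0,\varpi_1,\varpi_2\) in the backward, Brownian and jump variables. Strict comparison, the principle of optimality and the strong maximum principle for value functions each hold for all these problems if and only if
\begin{equation}\label{eq:test}
\int_0^1\frac{\dd r}{\Theta(r)}=\infty,\qquad
\Theta(r):=r+\varpi_0(r)+\frac{\varpi_1(r)^2}{r}
+\int_E\min\Bigl\{\varpi_2(r)\ell,\frac{\varpi_2(r)^2\ell^2}{r}\Bigr\}\dd\lambda .
\end{equation}
For the modulus \(r(\log\frac1r)^\beta\), the threshold is \(\beta=1\) in the backward variable, \(\beta=1/2\) in the Brownian variable, and \(\beta=\min\{1,1/\alpha\}\) in the jump variable for \(\alpha\)-stable jumps with \(\ell=1\wedge|e|\). The Brownian integral \(\int_0r\varpi(r)^{-2}\dd r\) has appeared before in a different role, in the uniqueness theorems of Watanabe and Yamada \cite{WY} and Mao \cite{Mao}.

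The paper is organized as follows. Section~\ref{sec:prelim} gives the setting and the results we use from \cite{WZ}. Section~\ref{sec:bsde} characterizes strict comparison for an individual generator and does not rely on those results. Section~\ref{sec:control} proves that \eqref{eq:test} is sufficient for the control problem, and Section~\ref{sec:sharp} proves that it is necessary.

\section{Preliminaries}\label{sec:prelim}

Fix \(T>0\). Let \(W\) be a \(d\)-dimensional Brownian motion, \(d\ge1\), and let \(\mu\) be an independent Poisson random measure on \(\R_+\times E\), where \(E=\R^{d_e}\setminus\{0\}\). Its compensator is \(\lambda(\dd e)\dd t\), with \(\int_E(1\wedge|e|^2)\dd\lambda<\infty\), and \(\tilde\mu\) is the compensated measure. We use the augmented filtration \((\Fcal_t)\) generated by \(W\) and \(\mu\).

Let \(\Hh=\R^d\times L^2(\lambda)\), with its Hilbert norm \(|\cdot|\). For a predictable \(\Hh\)-valued process \(P=(Z,K)\) with \(\int_0^T|P_s|^2\dd s<\infty\) a.s., we abbreviate
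\[
P_s\dd M_s:=\langle Z_s,\dd W_s\rangle+\int_EK_s(e)\,\tilde\mu(\dd s,\dd e).
\]
A pair \((Y,P)\), with \(Y\) adapted and c\`adl\`ag, is \emph{square integrable} if \(\E[\sup_s|Y_s|^2+\int|P_s|^2\dd s]<\infty\).

Fix a measurable weight \(\ell\), nonzero in \(L^2(\lambda)\), with \(0\le\ell(e)\le L(1\wedge|e|)\). (The weight is not used in Section~\ref{sec:bsde}, where \(\lambda=0\) is allowed.) Let \(U\) be a nonempty compact subset of a Euclidean space and \(\Ucal_{t,T}\) the set of \(U\)-valued predictable processes on \([t,T]\). For \(x\in\R^{d'}\) and \(v\in\Ucal_{t,T}\), let \((X,Y,P)=(X^{t,x;v},Y^{t,x;v},P^{t,x;v})\) solve
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
\dd X_s&=b(s,X_s,v_s)\dd s+\sigma(s,X_s,v_s)\dd W_s+\int_E\gamma(s,X_{s-},v_s,e)\tilde\mu(\dd s,\dd e),\\
\dd Y_s&=-f\Bigl(s,X_s,Y_s,Z_s,\int_E\ell K_s\dd\lambda,v_s\Bigr)\dd s+P_s\dd M_s,\\
X_t&=x,\qquad Y_T=h(X_T).
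\end{aligned}
\right.
\end{equation}
The value function is \(u(t,x)=\esssup_{v}Y_t^{t,x;v}\). For \(\xi\in L^2(\Fcal_s)\), let \(G^{t,x;v}_{t,s}[\xi]\) be the value at time \(t\) of the same BSDE on \([t,s]\) with terminal value \(\xi\).

A \emph{concave modulus} is a continuous, concave, nondecreasing function on \(\R_+\) that vanishes at \(0\); the zero function is allowed. Fix three concave moduli \(\varpi_0,\varpi_1,\varpi_2\).

\begin{assumption}\label{ass:A}
The coefficients are measurable and, for some constants \(L,p_0\ge1\), satisfy the following.
\begin{enumerate}[label=\textup{(A\arabic*)},wide=0pt]
\item \(b,\sigma,\gamma\) are continuous in \(t\), and \(f\) is continuous in \((t,y)\).
\item \(b\), \(\sigma\) and \(\gamma/(1\wedge|e|)\) are \(L\)-Lipschitz in \((x,v)\) and bounded by \(L(1+|x|)\). The function \(h\) is Lipschitz.
\item \(f(t,x,y,z,k,v)-Ly\) is nonincreasing in \(y\), and \(|f(t,0,y,0,0,v)|\le L(1+|y|^{p_0})\). The function \(f\) is nondecreasing in \(k\). It is uniformly continuous in \((x,z,k,v)\), with a modulus of at most linear growth that is independent of \((t,y)\).
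\item There is a nondecreasing function \(c:\R_+\to[1,\infty)\) such that
\begin{multline*}
|f(t,x,y,z,k,v)-f(t,x,y',z',k',v)|\\
\le c(|x|+|y|+|y'|)\bigl[\varpi_0(|y-y'|)+\varpi_1(|z-z'|)+\varpi_2(|k-k'|)\bigr].
\end{multline*}
\end{enumerate}
\end{assumption}

Conditions (A1)--(A3) are the standing assumptions of \cite{WZ}, with a time-independent weight, and (A4) prescribes the moduli. As in \cite{WZ}, a continuous function \(\bar u\) is a viscosity supersolution if the following holds. Whenever \(\varphi\in C^{1,2}\) and \(\bar u-\varphi\) has a global minimum equal to zero at \((t,x)\) with \(t<T\), we have \(\Hop[\varphi](t,x)\le0\). Subsolutions are defined symmetrically.

The next lemma collects Lemma~2.7 and Theorems~3.1--3.5, 4.9 and 5.2 of \cite{WZ}, together with the usual moment bound for \(X\).

\begin{lemma}[Wu and Zhang]\label{lem:WZ}
Suppose that \textup{(A1)--(A3)} hold.
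\begin{enumerate}[label=\textup{(\roman*)},wide=0pt]
\item For every square-integrable terminal value, the BSDE in \eqref{eq:fbsde} has a unique square-integrable solution. Ordered terminal values give ordered solutions. Moreover, \(\sup_v\E\sup_s(|X^{t,x;v}_s|^2+|Y^{t,x;v}_s|^2)<\infty\).
\item The function \(u\) is deterministic, continuous and of linear growth. For every \(v\) and \(s\in[t,T]\), almost surely
\[
Y_s^{t,x;v}\le u(s,X_s^{t,x;v}),\qquad G_{t,s}^{t,x;v}\bigl[u(s,X_s^{t,x;v})\bigr]\le u(t,x).
\]
For every \(\eps>0\) there is a control with \(Y_t^{t,x;v}\ge u(t,x)-\eps\) a.s.
\item The function \(u\) is a viscosity solution of \eqref{eq:hjb}. If a subsolution is bounded above, a supersolution is bounded below, and the first lies below the second at time \(T\), then it does so on \([0,T]\times\R^{d'}\).
\end{enumerate}
\end{lemma}

We will often use that a nonnegative concave function \(\varpi\) on \((0,\infty)\) is nondecreasing and that \(\varpi(r)/r\) is nonincreasing. Set
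\[
\eta_i(r)=\frac{\varpi_i(r)}r,\qquad m(\rho)=\int_E\ell\,(1\wedge\rho\ell)\dd\lambda,\qquad\Lambda(\rho)=\rho\,m(\rho).
\]
The function \(m\) is nondecreasing and tends to \(\int_E\ell\dd\lambda\in(0,\infty]\). The function \(\Lambda\) is an increasing homeomorphism of \(\R_+\), and
\begin{equation}\label{eq:Lambda}
\Lambda(a\rho)\le a^2\Lambda(\rho)\quad(a\ge1),\qquad\rho\le1+\Lambda(\rho)/\Lambda(1).
\end{equation}
With this notation,
\begin{equation}\label{eq:N}
N(r):=\Theta(r)/r=1+\eta_0(r)+\eta_1(r)^2+\Lambda(\eta_2(r)),
\end{equation}
and \(N\) is nonincreasing.

\section{Strict comparison for BSDEs with jumps}\label{sec:bsde}

We begin with the change of unknown. Let \(\Psi\) be a concave function on \((0,\infty)\) with \(\Psi(r)\ge r\), and define
\begin{equation}\label{eq:phi}
\Gamma(y)=2y+\int_1^2\Psi(ay)\dd a,\qquad\phi(y)=\exp\int_1^y\frac{\dd r}{\Gamma(r)}.
\end{equation}
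Then \(\Gamma\) is concave and \(C^1\), with \(\Gamma'\ge2\) and \(\Psi\le\Gamma\le4\Psi\). The function \(\phi\) is increasing, is \(C^2\) on \((0,\infty)\), and extends continuously to \(0\). We have \(\phi(0)=0\) if and only if \(\int_0^1\dd r/\Psi(r)=\infty\). For \(\theta\in(0,1)\), put
\[
j_r(x)=\min\{x^2/r,\ \theta|x|\},\qquad C_\theta=16(1-\theta)^{-3}.
\]

\begin{lemma}\label{lem:phi}
For every \(y>0\) there is \(r\ge y\) such that \(\Psi(r)\phi'(y)\le C_\theta\phi(y)\), \(\frac12\phi''(y)\le-\phi'(y)/r\), and
\begin{equation}\label{eq:rem}
\phi(y+x)-\phi(y)-x\phi'(y)\le-\phi'(y)j_r(x),\qquad x>-y.
\end{equation}
\end{lemma}

\begin{proof}
Since \((\log\phi')'=(1-\Gamma')/\Gamma\le-\Gamma'/(2\Gamma)\), the function \(\phi'\Gamma^{1/2}\) is nonincreasing. Let \(A=4(1-\theta)^{-2}-1\ge3\), and define \(R\) by \(\Gamma(y+R)=(1+A)\Gamma(y)\). Since \(\Gamma(r)/r\) is nonincreasing, \(R\ge Ay\).

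By concavity, \(\Gamma(y+a)\ge(1+Aa/R)\Gamma(y)\) for \(0\le a\le R\), and the reverse inequality holds for \(-y<a\le0\). The function \(x\mapsto(1+Ax)^{-1/2}\) is convex. With \(\theta'=(1+\theta)/2\), it follows that
\begin{align*}
\frac{\phi'(y+a)}{\phi'(y)}&\le\Bigl(1+A\frac{a\wedge R}R\Bigr)^{-1/2}\le1-\theta'\frac{a\wedge R}{R},&&a\ge0,\\
\frac{\phi'(y+a)}{\phi'(y)}&\ge\Bigl(1+\frac{Aa}R\Bigr)^{-1/2}\ge1+\frac{|a|}R,&&-y<a\le0.
\end{align*}
The left side of \eqref{eq:rem} equals \(-\phi'(y)I(x)\), where \(I(x)=\int_0^x(1-\phi'(y+a)/\phi'(y))\dd a\). Take \(r=4R/(1-\theta)\). Then
\begin{align*}
I(x)&\ge x^2/(4R)\ge x^2/r,&&-y<x\le R,\\
I(x)&\ge\theta'(x-R/2)\ge x/4\ge x^2/r,&&R\le x\le r/4,\\
I(x)&\ge\theta'x-R/2\ge\theta x,&&x\ge r/4.
\end{align*}
This proves \eqref{eq:rem}. Dividing it by \(x^2\) and letting \(x\to0\) gives the bound on \(\phi''\). Finally,
\[
\Psi(r)\le\Gamma(r)\le\frac4{1-\theta}\Gamma(R)\le\frac{4(1+A)}{1-\theta}\Gamma(y)=C_\theta\frac{\phi(y)}{\phi'(y)}.\qedhere
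\]
\end{proof}

Let \(D\) be a nonnegative process on an interval \([t,t']\), with \(\E D_t<\infty\) and
\[
\dd D_s=H_s\dd s+Q_s\dd M_s,\qquad Q=(\hat Z,\hat K),\qquad\int_t^{t'}(|H_s|+|Q_s|^2)\dd s<\infty\ \text{a.s.}
\]
The predictable set \(\{D_{s-}+\hat K_s(e)<0\}\) is not charged by \(\mu\), and hence not by its compensator. Therefore
\begin{equation}\label{eq:Kbelow}
\hat K_s(e)\ge-D_s\qquad\Pp\otimes\dd s\otimes\lambda\text{-a.e.}
\end{equation}

\begin{lemma}\label{lem:super}
Let \(w\ge0\) be progressively measurable with \(\int_t^{t'}w_s\dd s<\infty\) a.s. Suppose that, for almost every \((\omega,s)\),
\begin{equation}\label{eq:H}
H_s\le w_s\Psi(r)+\frac{|\hat Z_s|^2}r+\int_Ej_r(\hat K_s)\dd\lambda\qquad\text{for all }r>D_s.
\end{equation}
Then \(\exp(-C_\theta\int_t^sw_a\dd a)\,\phi(D_s)\) is a supermartingale.
\end{lemma}

\begin{proof}
Let \(\eps>0\). The first two derivatives of \(\phi\) are bounded on \([\eps,\infty)\). Put \(y=D_s+\eps\) and take \(r\) from Lemma~\ref{lem:phi}. By It\^o's formula, \eqref{eq:Kbelow} and \eqref{eq:H}, the drift of \(\phi(D_s+\eps)\) is
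\begin{multline*}
\phi'(y)H_s+\tfrac12\phi''(y)|\hat Z_s|^2+\int_E\bigl(\phi(y+\hat K_s)-\phi(y)-\hat K_s\phi'(y)\bigr)\dd\lambda\\
\le w_s\Psi(r)\phi'(y)\le C_\theta w_s\phi(y).
\end{multline*}
Thus \(\exp(-C_\theta\int_t^sw_a\dd a)\phi(D_s+\eps)\) is a nonnegative local supermartingale with an integrable initial value, hence a supermartingale. Let \(\eps\downarrow0\) and use dominated convergence.
\end{proof}

We now consider the BSDE
\begin{equation}\label{eq:bsde}
Y_t=Y_T+\int_t^Tg(P_s)\dd s-\int_t^TP_s\dd M_s,\qquad0\le t\le T.
\end{equation}
Unless it is said to be square integrable, a solution is only required to satisfy \(\int_0^T|P_s|^2\dd s<\infty\) a.s.

\begin{assumption}\label{ass:G}
The function \(g:\Hh\to\R\) is Borel measurable and satisfies the following.
\begin{enumerate}[label=\textup{(G\arabic*)},wide=0pt]
\item \(|g(p)|\le L(1+|p|^2)\) for some \(L\).
\item There is \(\theta\in[\frac12,1)\) such that \(g(z,\psi+a)-g(z,\psi)\ge-\theta\int_Ea\dd\lambda\) for all \((z,\psi)\in\Hh\) and all nonnegative \(a\in L^1(\lambda)\cap L^2(\lambda)\).
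\end{enumerate}
\end{assumption}

Condition (G2) holds if \(g\) is nondecreasing in \(\psi\), and more generally under condition \((A_\gamma)\) of Royer \cite{Royer}. For \(r>0\), define
\begin{equation}\label{eq:Psig}
\Psi_g(r)=r+\sup\biggl\{\frac{g(p)-g(p+q)-|q|^2/(2r)}{1+|p|^2+|q|^2}:\ p\in\Hh,\ q=(\zeta,\chi)\in\Hh,\ |\chi|\le r\ \lambda\text{-a.e.}\biggr\}.
\end{equation}
The supremum is nondecreasing in \(r\) and lies in \([0,3L]\).

\begin{lemma}\label{lem:concave}
There is a concave function \(\Psi\) with \(\Psi_g\le\Psi\le4\Psi_g\).
\end{lemma}

\begin{proof}
Let \(n\ge1\) be an integer and let \((p,q)\) be admissible in the definition of \(\Psi_g(nr)\). For \(0\le i<n\), the pair \((p+iq/n,q/n)\) is admissible for \(\Psi_g(r)\), and its denominator is at most \(2(1+|p|^2+|q|^2)\). Adding the \(n\) resulting inequalities gives
\[
g(p)-g(p+q)\le\frac{|q|^2}{2nr}+2n(\Psi_g(r)-r)(1+|p|^2+|q|^2).
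\]
Hence \(\Psi_g(nr)\le2n\Psi_g(r)\). By monotonicity, \(\Psi_g(R)\le2(1+R/r)\Psi_g(r)\) for all \(R,r>0\). Take \(\Psi(R)=\inf_{r>0}2(1+R/r)\Psi_g(r)\).
\end{proof}

\begin{theorem}[Characterization of strict comparison]\label{thm:strict}
Suppose that Assumption~\ref{ass:G} holds.
\begin{enumerate}[label=\textup{(\roman*)},wide=0pt]
\item Suppose that \(\int_0^1\dd r/\Psi_g(r)=\infty\). Let \((Y,P)\) and \((Y',P')\) solve \eqref{eq:bsde} with \(Y\ge Y'\), and let \(\tau\le T\) be a stopping time. Then \(Y=Y'\) on \([\tau,T]\), almost surely on \(\{Y_\tau=Y'_\tau\}\).
\item Suppose that \(\int_0^1\dd r/\Psi_g(r)<\infty\). Then \eqref{eq:bsde} has two square-integrable solutions such that \(Y_0=Y_0'\) and, almost surely, \(Y_t>Y_t'\) for every \(t\in(0,T]\).
\end{enumerate}
\end{theorem}

\begin{proof}
Take \(\Psi\) from Lemma~\ref{lem:concave} and \(\Gamma,\phi\) from \eqref{eq:phi}, so that \(\Psi_g\le\Gamma\le16\Psi_g\).

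(i) Set \(D=Y-Y'\), \(Q=P-P'\) and \(H=g(P')-g(P'+Q)\). Let \(r>D_s\). By \eqref{eq:Kbelow}, \(q=(\hat Z_s,\hat K_s\wedge r)\) is admissible in \eqref{eq:Psig}. Also \((\hat K_s-r)^+\in L^1(\lambda)\cap L^2(\lambda)\). Write
\[
H_s=[g(P'_s)-g(P'_s+q)]+[g(P'_s+q)-g(P'_s+Q_s)],
\]
and apply \eqref{eq:Psig} to the first bracket and (G2) to the second. With \(w=1+|P'|^2+|Q|^2\), we get
\[
H_s\le w_s\Psi_g(r)+\frac{|\hat Z_s|^2}{2r}+\int_E\Bigl(\frac{(\hat K_s\wedge r)^2}{2r}+\theta(\hat K_s-r)^+\Bigr)\dd\lambda.
\]
Since \(\theta\ge\frac12\) and \(\hat K_s\ge-r\), the integrand is at most \(j_r(\hat K_s)\). Thus Lemma~\ref{lem:super} applies. A nonnegative c\`adl\`ag supermartingale stays at zero once it reaches zero, and \(\phi\) vanishes exactly at \(0\). This proves (i).

(ii) We divide the proof into three steps.

\emph{Step 1: a pair of integrands for each scale.} The function \(F(y)=\int_0^y\dd r/\Gamma(r)\) is finite. Moreover, \(r/\Psi_g(r)\le\int_0^r\dd a/\Psi_g(a)\to0\) as \(r\downarrow0\). So there is \(r_0>0\) such that \(\Psi_g(r)>2r\) for \(r\le r_0\). For each such \(r\), choose \(p_r\) and \(q_r=(\zeta_r,\chi_r)\) with \(|\chi_r|\le r\) and
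\[
H^r:=g(p_r)-g(p_r+q_r)\ge\frac{|q_r|^2}{2r}+\frac12w^r\Psi_g(r),\qquad w^r:=1+|p_r|^2+|q_r|^2.
\]
The dynamics \(\dd D=H^r\dd s+q_r\dd M\) have generator
\[
\mathcal L_r\varphi(y)=H^r\varphi'(y)+\tfrac12|\zeta_r|^2\varphi''(y)+\int_E\bigl(\varphi(y+\chi_r)-\varphi(y)-\chi_r\varphi'(y)\bigr)\dd\lambda.
\]
Let \(16r\le y\le128r\). Then \(y+\chi_r\ge y/2\) and \(\Gamma(y)\le2^{11}\Psi_g(r)\). For \(a\ge y/2\), concavity gives
\[
|F''(a)|=\frac{\Gamma'(a)}{\Gamma(a)^2}\le\frac1{a\Gamma(a)}\le\frac4{y\Gamma(y)}.
\]
Consequently,
\begin{equation}\label{eq:lyap}
\mathcal L_r\Bigl(\frac1y\Bigr)\le-\frac{H^r-2|q_r|^2/y}{y^2}\le0,\qquad
\mathcal L_rF(y)\ge\frac{H^r-2|q_r|^2/y}{\Gamma(y)}\ge2^{-12}w^r.
\end{equation}

\emph{Step 2: climbing from one level to the next.} For \(j\ge1\), let \(t_j=2^{1-j}T\). Choose \(r_0\ge b_1>b_2>\cdots\), tending to \(0\), such that
\[
2^{12}F(2b_j)\le2^{-j}t_{j+1}.
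\]
We define a process \(D^j\), started from \(b_{j+1}\) at time \(t_{j+1}\), as follows. If its current value is \(y\), let \(r\) be the integer power of \(2\) in \((y/64,y/32]\). Use the pair \((p_r,q_r)\) and the dynamics of Step~1 until \(D^j\) leaves \((y/2,2y)\). Then repeat with the new value. Denote by \((P'^j,Q^j)\) the pair in use, and put \(w^j=1+|P'^j|^2+|Q^j|^2\). Stop at the first time \(\tau_j\) at which
\[
D^j\ge b_j,\qquad\text{or}\qquad D^j\le2^{-j}b_{j+1},\qquad\text{or}\qquad\int_{t_{j+1}}^{\,\cdot}w^j_s\dd s=t_{j+1}.
\]
Set \((P'^j,Q^j)=0\) outside \((t_{j+1},\tau_j]\). Since \(w^j\ge1\), we have \(\tau_j\le t_j\).

Only finitely many values of \(r\) can occur before stopping, so the integrands are bounded. The switching times cannot accumulate. Indeed, \(D^j\) would have a left limit at the accumulation time, whereas it moves by at least \(2^{-j-1}b_{j+1}\) between consecutive switches. The construction is therefore well defined, and the integrands are predictable.

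While the scale \(r\) is in use, \(16r\le D^j_{s-}\le128r\) and the jumps have size at most \(r\). Hence, up to and including \(\tau_j\), the process stays in a compact subset of \((0,2b_j]\). It\^o's formula and \eqref{eq:lyap} give
\[
\E\frac1{D^j_{\tau_j}}\le\frac1{b_{j+1}},\qquad\E\int_{t_{j+1}}^{\tau_j}w^j_s\dd s\le2^{12}F(2b_j)\le2^{-j}t_{j+1}.
\]
By Markov's inequality, the event \(S_j=\{D^j_{\tau_j}\ge b_j\}\in\Fcal_{t_j}\) satisfies \(\Pp(S_j^c)\le2^{1-j}\).

\emph{Step 3: concatenation.} We run stage \(j\) only if all earlier stages have succeeded. Put \(A_j=\bigcap_{i>j}S_i\in\Fcal_{t_{j+1}}\) and
\[
(P',Q)=\sum_{j\ge1}\mathbf 1_{A_j}(P'^j,Q^j),\qquad P=P'+Q.
\]
These processes are predictable, and \(\int_0^T(|P'_s|^2+|Q_s|^2)\dd s\le T\). Define
\[
Y_t=-\int_0^tg(P_s)\dd s+\int_0^tP_s\dd M_s,
\]
and define \(Y'\) in the same way from \(P'\). By (G1), both are square-integrable solutions of \eqref{eq:bsde}, and \(Y_0=Y_0'=0\).

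Let \(D=Y-Y'\). The events \(A_j\) increase with \(j\). On \(A_j\), for every \(i>j\), the increment of \(D\) over \([t_{i+1},t_i]\) is at least \(b_i-b_{i+1}\). Since \(D\) is right-continuous at \(0\), summation gives \(D_{t_{j+1}}\ge b_{j+1}\). Therefore
\[
D_s\ge D^j_{s\wedge\tau_j}>0\qquad\text{for }s\in[t_{j+1},t_j],\text{ on }A_j.
\]
By the Borel--Cantelli lemma, almost surely there is a least index \(J\) for which \(A_J\) occurs. Then \(D>0\) on \((0,t_J]\), and \(D\) is constant on \([t_J,T]\). This proves (ii).
\end{proof}

\begin{remark}
Suppose that \(g\) also has existence and ordinary comparison for square-integrable data, as in Lemma~\ref{lem:WZ}(i). Then Theorem~\ref{thm:strict} says that the map \(Y_T\mapsto Y_0\) is strictly increasing on \(L^2(\Fcal_T)\) if and only if the integral diverges.

The restriction \(\theta<1\) cannot be dropped. With \(\theta=1\), (G2) is the condition of Geiss and Steinicke \cite{GS} for ordinary comparison. If \(0<\lambda(E)<\infty\), it is satisfied by \(g=-\int_E\psi\dd\lambda\), for which \(\Psi_g(r)\le Cr\). Yet \(Y_t=\mu((0,t]\times E)\) and \(Y'_t=0\) are both solutions.
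\end{remark}

For generators depending only on \(z\), the test can be compared with the usual modulus of continuity. For \(R\in(0,\infty]\), put
\[
\omega_R(r)=\sup\{|g(z)-g(z')|:\ |z|,|z'|\le R,\ |z-z'|\le r\}.
\]

\begin{corollary}\label{cor:brownian}
Let \(g=g(z)\) be continuous and satisfy \textup{(G1)}. The conclusion of Theorem~\ref{thm:strict}\,\textup{(i)} holds if \(\int_0^1r\,\omega_\infty(r)^{-2}\dd r=\infty\). The conclusion of Theorem~\ref{thm:strict}\,\textup{(ii)} holds if \(\int_0^1r\,\omega_R(r)^{-2}\dd r<\infty\) for some finite \(R\).
\end{corollary}

\begin{proof}
We may assume that \(g\) is not constant. Subadditivity gives \(\omega_R(x)\le(1+x/a)\omega_R(a)\) for all \(x,a>0\). In the first case, this yields, for \(r\le1\),
\[
\Psi_g(r)\le r+\omega_\infty(r)+\frac{\omega_\infty(r)^2}{2r}\le C\frac{\omega_\infty(r)^2}r.
\]
In the second case, let \(r\le1\), \(\rho=(\omega_R(\sqrt r)\wedge1)/\sqrt r\) and \(a=\rho r/2\le\sqrt r\). Then \(\omega_R(a)\ge\rho a/2\). Using in \eqref{eq:Psig} two points that attain \(\omega_R(a)\), we obtain
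\[
(2+R^2)\Psi_g(r)\ge\frac{\rho a}2-\frac{a^2}{2r}=\frac{(\omega_R(\sqrt r)\wedge1)^2}8.
\]
The substitution \(r=s^2\) shows that \(\int_0^1\dd r/\Psi_g(r)<\infty\).
\end{proof}

\begin{example}
If \(|g(p)-g(p')|\le L(1+|p|+|p'|)|p-p'|\), then \(\Psi_g(r)\le Cr\). Under (G2), Theorem~\ref{thm:strict}\,(i) thus covers Lipschitz generators and the usual locally Lipschitz quadratic ones.

Local regularity alone does not decide the question. Let \(d=1\) and \(g(z)=\sin(z^5)/(1+z^2)\), which is bounded, uniformly continuous and real analytic. Take \(z\ge1\) with \(\sin(z^5)=1\), and define \(\zeta\) by \((z+\zeta)^5=z^5+\pi\). Then \(0<\zeta\le z^{-4}\) and \(g(z)-g(z+\zeta)\ge z^{-2}/2\), so \(\Psi_g(2z^{-6})\ge z^{-4}/12\). Consecutive such points \(z\) have bounded ratio. Hence \(\Psi_g(r)\ge r^{2/3}/C\) near \(0\), and strict comparison fails.
\end{example}

\section{Principle of optimality and strong maximum principle}\label{sec:control}

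We return to the controlled system \eqref{eq:fbsde}. With \(N\) as in \eqref{eq:N}, we take in this section
\[
\Psi(r)=\inf_{a>0}(a+r)N(a),\qquad\theta=\tfrac12,
\]
and define \(\Gamma,\phi\) by \eqref{eq:phi}. The function \(\Psi\) is concave and \(r\le\Psi(r)\le2\Theta(r)\). Hence \(\Gamma\le8\Theta\), and \eqref{eq:test} implies \(\phi(0)=0\).

\begin{lemma}\label{lem:control}
Suppose that Assumption~\ref{ass:A} holds, and fix \((t,x,v)\). Let \(Y,Y'\) be the square-integrable solutions of the BSDE in \eqref{eq:fbsde} on \([t,t']\) with terminal values \(\xi\ge\xi'\) in \(L^2(\Fcal_{t'})\). Put \(c_s=c(|X_s|+|Y_s|+|Y_s'|)\) and \(C_\ell=128(2+1/\Lambda(1))\). Then
\begin{equation}\label{eq:quant}
\phi(Y_t-Y_t')\ge\E\Bigl[\exp\Bigl(-C_\ell\int_t^{t'}c_s^2\dd s\Bigr)\phi(\xi-\xi')\Bigm|\Fcal_t\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:WZ}(i), \(D=Y-Y'\ge0\). Since \(f\) is nondecreasing in \(k\) and satisfies (A4), the drift of \(D\) obeys
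\[
H_s\le c_s\Bigl[\varpi_0(D_s)+\varpi_1(|\hat Z_s|)+\varpi_2\Bigl(\int_E\ell\hat K_s^-\dd\lambda\Bigr)\Bigr].
\]
Let \(r>D_s\) and \(a>0\), and write \(\eta_i=\eta_i(a)\). By concavity, \(\varpi_i(x)\le\eta_i\,(a+x)\) for all \(x\ge0\). By \eqref{eq:Kbelow}, \(\hat K_s^-\le r\). For \(\rho\ge0\) and \(0\le x\le r\), we have \(\rho x\le x^2/(2r)+r(\rho\wedge\rho^2)\). Therefore
\[
c_s\eta_2\int_E\ell\hat K_s^-\dd\lambda\le\int_Ej_r(\hat K_s)\dd\lambda+r\Lambda(c_s\eta_2),
\qquad c_s\eta_1|\hat Z_s|\le\frac{|\hat Z_s|^2}r+c_s^2\eta_1^2r.
\]
Using \eqref{eq:Lambda} and \(\eta_1\le1+\eta_1^2\), we obtain
\[
H_s\le\Bigl(2+\frac1{\Lambda(1)}\Bigr)c_s^2\,(a+r)N(a)+\frac{|\hat Z_s|^2}r+\int_Ej_r(\hat K_s)\dd\lambda.
\]
Take the infimum over \(a\) and apply Lemma~\ref{lem:super}, noting that \(C_{1/2}=128\).
\end{proof}

A control \(v\) is \emph{optimal at \((t,x)\)} if \(Y_t^{t,x;v}=u(t,x)\) a.s.

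\begin{theorem}[Strict comparison and the principle of optimality]\label{thm:bellman}
Suppose that Assumption~\ref{ass:A} and \eqref{eq:test} hold. Let \(t\le s\le T\).
\begin{enumerate}[label=\textup{(\roman*)},wide=0pt]
\item If \(\xi\ge\xi'\) in \(L^2(\Fcal_s)\) and \(G^{t,x;v}_{t,s}[\xi]=G^{t,x;v}_{t,s}[\xi']\) a.s., then \(\xi=\xi'\) a.s.
\item If \(v\) is optimal at \((t,x)\), then \(Y_s^{t,x;v}=u(s,X_s^{t,x;v})\) a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:quant}, since \(\phi\) vanishes exactly at \(0\) and the paths of \(c_s\) are bounded. For (ii), Lemma~\ref{lem:WZ} gives
\[
u(t,x)=G^{t,x;v}_{t,s}[Y_s]\le G^{t,x;v}_{t,s}[u(s,X_s)]\le u(t,x).
\]
Now apply (i) with \(\xi=u(s,X_s)\) and \(\xi'=Y_s\).
\end{proof}

\begin{theorem}[Strong maximum principle]\label{thm:smp}
Suppose that Assumption~\ref{ass:A} holds. Let \(u_1,u_2\) be the value functions for Lipschitz terminal functions \(h_1\le h_2\), and set \(\hat u=u_2-u_1\) and \(\hat h=h_2-h_1\).
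\begin{enumerate}[label=\textup{(\roman*)},wide=0pt]
\item Suppose that \eqref{eq:test} holds. If \(\hat u(t,x)=0\), then there are controls \(v^n\) such that \(\hat h(X_T^{t,x;v^n})\to0\) in probability. In particular, if \(h_1<h_2\) everywhere, then \(u_1<u_2\) everywhere.
\item Suppose that the function \(c\) in \textup{(A4)} is constant. Let \(a>\hat u(t,x)\), and suppose that \(\pi_a:=\inf_v\Pp(\hat h(X_T^{t,x;v})\ge a)\) is positive. Then
\[
\int_{\hat u(t,x)}^a\frac{\dd r}{\Theta(r)}\le8C_\ell c^2(T-t)+8\log\frac1{\pi_a}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a control \(v^n\) whose payoff for \(h_1\) is at least \(u_1(t,x)-1/n\). Its payoff for \(h_2\) is at most \(u_2(t,x)\). Write \(X^n=X^{t,x;v^n}\), and let \(c^n\) be the corresponding process in Lemma~\ref{lem:control}. Then
\begin{equation}\label{eq:smp}
\phi\bigl(\hat u(t,x)+1/n\bigr)\ge\E\Bigl[\exp\Bigl(-C_\ell\int_t^T(c^n_s)^2\dd s\Bigr)\phi\bigl(\hat h(X^n_T)\bigr)\Bigr].
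\end{equation}
By the moment bound in Lemma~\ref{lem:WZ}(i), the sequences \(\sup_sc_s^n\) and \(X_T^n\) are tight.

In (i), the left side of \eqref{eq:smp} tends to \(0\), so \(\hat h(X^n_T)\to0\) in probability. If \(\hat h>0\) everywhere, this contradicts the tightness of \(X^n_T\).

In (ii), letting \(n\to\infty\) gives \(\phi(\hat u(t,x))\ge\exp(-C_\ell c^2(T-t))\,\pi_a\phi(a)\). Take logarithms and use \(\Gamma\le8\Theta\).
\end{proof}

When the forward equation is uncontrolled, part (i) says that \(u_1(t,x)=u_2(t,x)\) forces \(h_1=h_2\) on the support of \(X_T^{t,x}\).

\section{Necessity of the integral condition}\label{sec:sharp}

We now show that all three properties fail when \eqref{eq:test} does. We use the generator
\begin{equation}\label{eq:fstar}
f(y,z,k)=-\varpi_0(y^+)-\varpi_1(|z|)-\varpi_2(k^-).
\end{equation}
It satisfies (A1), (A3) and (A4), with \(c\equiv1\). The value function for \(h=0\) is \(0\). The next lemma turns a sequence of barriers, each valid only below a small level, into a solution with positive terminal data that vanishes at time zero.

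\begin{lemma}[Extinction]\label{lem:extinction}
Let \(f\) be given by \eqref{eq:fstar}, and let \(b,\sigma,\gamma\) be uncontrolled and satisfy \textup{(A1)--(A2)}. Let \(\nu>0\), and let \((N_n)_{n\ge n_0}\) be positive and nondecreasing, with \(n_0\ge1\) and \(\sum1/N_n<\infty\). Let \(\xi_n\in C^2(\R^{d'})\) satisfy \(\xi_{n+1}\le\xi_n\) and \(\xi_n^+\to0\) locally uniformly. Put
\[
B_n(t,x)=\sum_{j\ge n}\frac1{N_j}-\nu t+\xi_n(x),\qquad V_n=\exp(-n-N_nB_n).
\]
Suppose that \(\Hop[V_n]\le0\) wherever \(V_n\le\mathrm e^{-n}\). Then there is a Lipschitz function \(h\), with \(0<h\le1\), whose value function satisfies \(u(0,x)=0\) at every \(x\) such that \(\xi_n(x)\ge0\) for all \(n\).
\end{lemma}

\begin{proof}
For \(n>n_0\) we have \(B_{n-1}\ge B_n+1/N_{n-1}\). If \(B_n<0\), it follows that
\[
n-1+N_{n-1}B_{n-1}\ge n+N_{n-1}B_n\ge n+N_nB_n.
\]
Thus
\begin{equation}\label{eq:order}
B_n<0\quad\Longrightarrow\quad V_{n-1}\le V_n.
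\end{equation}

We claim that \(\bar u_j=\min\{\mathrm e^{-n_0},V_{n_0},\dots,V_j\}\) is a viscosity supersolution. Fix a point \((t,x)\). If \(\bar u_j(t,x)=\mathrm e^{-n_0}\), let \(V\) be this constant. Otherwise let \(V=V_n\), where \(n\) is the least index attaining the minimum. In the latter case \(V_n(t,x)\le\mathrm e^{-n}\): this is clear for \(n=n_0\), and follows from \eqref{eq:order} for \(n>n_0\). In both cases \(\Hop[V](t,x)\le0\).

A test function \(\varphi\) that touches \(\bar u_j\) globally from below at \((t,x)\) also touches \(V\) from below there. Since \(\ell\ge0\) and \(f\) is nondecreasing in \(k\), we get \(\Hop[\varphi](t,x)\le\Hop[V](t,x)\le0\). This proves the claim.

On each bounded set, \(B_n(T,\cdot)<0\) for all large \(n\). By \eqref{eq:order}, the function \(\bar h=\inf_j\bar u_j(T,\cdot)\) is locally a finite minimum, so it is positive and continuous. Hence \(h(x)=\inf_{x'}\{\bar h(x')+|x-x'|\}\) is Lipschitz, and \(0<h\le\bar h\le1\).

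Its value function satisfies \(u\ge0\) by comparison, and \(u\le1\) because \(f\le0\). Lemma~\ref{lem:WZ}(iii) gives \(u\le\bar u_j\) for every \(j\). If \(\xi_j(x)\ge0\), then \(\bar u_j(0,x)\le\mathrm e^{-j}\). Let \(j\to\infty\).
\end{proof}

\begin{theorem}[Failure of the strong maximum principle]\label{thm:counter}
Suppose that \(\int_0^1\dd r/\Theta(r)<\infty\). Consider the generator \eqref{eq:fstar} and the state equation in \(\R^2\)
\begin{equation}\label{eq:state}
\dd X^1_s=\dd s+(X^1_s)^+\dd W^1_s,\qquad
\dd X^2_s=\dd s+(X^2_{s-})^+\int_E\ell(e)\tilde\mu(\dd s,\dd e).
\end{equation}
There is a Lipschitz function \(h\), with \(0<h\le1\), such that \(u(0,\cdot)=0\) on \([0,\infty)^2\).
\end{theorem}

\begin{proof}
The coefficients of \eqref{eq:state} satisfy (A1)--(A2). We verify the hypotheses of Lemma~\ref{lem:extinction} in three steps.

\emph{Step 1: the parameters.} Put
\begin{equation}\label{eq:Nn}
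N_n=\tfrac14\min\{N(\mathrm e^{-n/2}),n^2\}.
\end{equation}
This sequence is nondecreasing. Since \(\int_0^\infty\dd a/N(\mathrm e^{-a})=\int_0^1\dd r/\Theta(r)\), we have \(\sum1/N_n<\infty\).

Let \(\eps=1/24\) and \(\nu=\eps^2\). If \(\ell\in L^1(\lambda)\), choose \(s_*\ge1\) with \(m(s_*)\ge\frac12\int_E\ell\dd\lambda\). Otherwise let \(s_*=\infty\). Define
\[
s_{1,n}=\eps\sqrt{N_n},\qquad\tilde s_n=\Lambda^{-1}(\eps^2N_n),\qquad s_{2,n}=\tilde s_n\wedge s_*,\qquad a_{i,n}=\frac{s_{i,n}}{N_n}.
\]
Then \(m(s_{2,n})\ge m(\tilde s_n)/2\). The sequences \(a_{1,n}=\eps/\sqrt{N_n}\) and \(a_{2,n}=\min\{\eps^2/m(\tilde s_n),s_*/N_n\}\) are nonincreasing and tend to \(0\). Choose \(n_0\) so that, for all \(n\ge n_0\), we have \(N_n>1\), \(s_{i,n}\ge1\) and \(n^2\le\mathrm e^{n/2}\).

For \(a>0\), let
\[
\xi(a,x)=\begin{cases}a\log(1+x/a),&x\ge0,\\ x-x^2/(2a),&x<0,\end{cases}
\qquad\xi_n(x)=\xi(a_{1,n},x_1)+\xi(a_{2,n},x_2).
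\]
The function \(\xi\) is \(C^2\) in \(x\) and nondecreasing in \(a\). So \(\xi_n\) has the properties required in Lemma~\ref{lem:extinction}, and \(\xi_n\ge0\) on \([0,\infty)^2\).

\emph{Step 2: the linear terms.} Fix \(n\) and a point at which \(V:=V_n\le\mathrm e^{-n}\). Write \(s_i=s_{i,n}\), \(a_i=a_{i,n}\) and \(p_i=x_i^+/(a_i+x_i^+)\). We have \(\partial_tV=\eps^2N_nV\) and \(\partial_{x_i}V\le-N_n(1-p_i)V\). For \(x_i\ge0\), the function \(V\) depends on \(x_i\) through the factor \((a_i+x_i)^{-s_i}\). Since \(s_i\ge1\),
\begin{align*}
\tfrac12(x_1^+)^2\partial_{x_1}^2V&=\tfrac12s_1(s_1+1)p_1^2V\le\eps^2N_nV,\\
\Bop V&=V\int_E\bigl((1+p_2\ell)^{-s_2}-1+s_2p_2\ell\bigr)\dd\lambda\le\Lambda(s_2)V\le\eps^2N_nV.
\end{align*}
Here we used \((1+x)^{-s}-1+sx\le\min\{sx,s^2x^2\}\) for \(x\ge0\) and \(s\ge1\). Thus
\begin{equation}\label{eq:linear}
\partial_tV+\Aop V+\Bop V\le N_nV\bigl[3\eps^2-(1-p_1)-(1-p_2)\bigr].
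\end{equation}
If \(p_1\le\frac12\) or \(p_2\le\frac12\), the right side is negative. Then \(\Hop[V]\le0\), because \(f\le0\).

\emph{Step 3: the nonlinear terms.} Suppose that \(p_1,p_2>\frac12\). We have \(|\sigma^\top DV|=s_1p_1V\) and \(-\Cop V=V\int_E\ell\,(1-(1+p_2\ell)^{-s_2})\dd\lambda\). For \(x\ge0\) and \(s\ge1\),
\[
\tfrac12(1\wedge sx)\le1-(1+x)^{-s}\le1\wedge sx.
\]
Therefore
\[
\tfrac12s_1V\le|\sigma^\top DV|\le s_1V,\qquad\tfrac14m(s_2)V\le-\Cop V\le m(s_2)V.
\]
The three arguments of the moduli in \eqref{eq:fstar} are thus at most \(N_nV\le n^2\mathrm e^{-n}\le\mathrm e^{-n/2}\). With \(\eta_i=\eta_i(\mathrm e^{-n/2})\), concavity gives
\begin{equation}\label{eq:gain}
-f(V,\sigma^\top DV,\Cop V)\ge V\bigl[\eta_0+\tfrac12\eta_1s_1+\tfrac14\eta_2m(s_2)\bigr].
\end{equation}
By \eqref{eq:N}, \eqref{eq:Nn} and \(N_n>1\), one of \(\eta_0\), \(\eta_1^2\) and \(\Lambda(\eta_2)\) is at least \(N_n\). In the first two cases, the bracket in \eqref{eq:gain} is at least \(\eps N_n/2\). In the third case, \eqref{eq:Lambda} gives \(\Lambda(\eps\eta_2)\ge\eps^2N_n\), so \(\eps\eta_2\ge\tilde s_n\) and
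\[
\tfrac14\eta_2m(s_2)\ge\frac{\tilde s_nm(\tilde s_n)}{8\eps}=\frac{\eps N_n}8.
\]
In every case the bracket is at least \(\eps N_n/8=3\eps^2N_n\). Together with \eqref{eq:linear}, this gives \(\Hop[V]\le0\), and Lemma~\ref{lem:extinction} applies.
\end{proof}

We can now prove the main result for the control problem.

\begin{theorem}[Equivalence]\label{thm:equiv}
Fix \(T\), the noises \(W,\mu\), the weight \(\ell\) and concave moduli \(\varpi_0,\varpi_1,\varpi_2\). The following statements are equivalent. Each of \textup{(ii)--(iv)} is asserted for all state dimensions, compact control sets and coefficients satisfying Assumption~\ref{ass:A}.
\begin{enumerate}[label=\textup{(\roman*)},wide=0pt]
\item \(\int_0^1\dd r/\Theta(r)=\infty\).
\item \textup{(Strict comparison.)} If \(\xi\ge\xi'\) in \(L^2(\Fcal_s)\) and \(G^{t,x;v}_{t,s}[\xi]=G^{t,x;v}_{t,s}[\xi']\) a.s., then \(\xi=\xi'\) a.s.
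\item \textup{(Principle of optimality.)} If \(v\) is optimal at \((t,x)\), then \(Y^{t,x;v}_s=u(s,X^{t,x;v}_s)\) a.s. for every \(s\in[t,T]\).
\item \textup{(Strong maximum principle.)} If two Lipschitz terminal functions satisfy \(h_1<h_2\) everywhere, then their value functions satisfy \(u_1<u_2\) everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:bellman} and \ref{thm:smp}, (i) implies the other three statements.

Suppose that (i) fails. Take the example of Theorem~\ref{thm:counter}, started at \((0,0)\), and let \(Y^h\) be its backward component. Then \(Y^h_0=0\) and \(Y^h_T=h(X_T)>0\). Comparing with the zero solution shows that (ii) and (iv) fail.

It remains to disprove (iii). Since \(Y^h_s\to Y^h_T\) a.s. as \(s\uparrow T\), there is \(s_0\in(0,T)\) with \(\Pp(Y^h_{s_0}>0)>0\). Let \(U=[0,1]\), and add to \eqref{eq:state} a third coordinate with \(\dd X^3_s=v_s(T-s_0)^{-1}\dd s\). Take
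\[
\tilde f(y,z,k)=-f(-y,-z,-k),\qquad\tilde h(x)=-\min\{h(x_1,x_2),x_3^+\}.
\]
These data satisfy Assumption~\ref{ass:A}. Denote their value function by \(\tilde u\). For the generator \(\tilde f\), the terminal values \(-h(X^1_T,X^2_T)\) and \(0\) give the solutions \(-Y^h\) and \(0\). By comparison, every control has payoff \(0\) at \((0,0)\), so every control is optimal there.

Consider \(v=\mathbf 1_{(s_0,T]}\). Then \(X^3_T=1\ge h\), so \(Y^{0,0;v}=-Y^h\). At time \(s_0\) we still have \(X^3_{s_0}=0\), and continuing with the zero control gives payoff \(0\). Hence \(\tilde u(s_0,X_{s_0})=0\), while \(Y_{s_0}^{0,0;v}<0\) with positive probability. Thus (iii) fails.
\end{proof}

\begin{example}
Suppose that only one of the moduli is nonzero, and call it \(\varpi\). Condition \eqref{eq:test} takes the following forms. In the last two rows, \(d_e=1\), \(\lambda(\dd e)=|e|^{-1-\alpha}\dd e\) and \(\ell=1\wedge|e|\). The last column refers to a modulus equal to \(r(\log\frac1r)^\beta\) near \(0\), with \(\beta\ge0\).
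\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{variable}&\text{integral required to diverge}&\text{condition on }\beta\\\hline
y&\int_0\varpi(r)^{-1}\dd r&\beta\le1\\
z&\int_0r\,\varpi(r)^{-2}\dd r&\beta\le1/2\\
k,\ \ell\in L^1(\lambda)&\int_0\varpi(r)^{-1}\dd r&\beta\le1\\
k,\ \alpha=1&\int_0[\varpi(r)\log(2+\varpi(r)/r)]^{-1}\dd r&\beta\le1\\
k,\ 1<\alpha<2&\int_0r^{\alpha-1}\varpi(r)^{-\alpha}\dd r&\beta\le1/\alpha
\end{array}
\]
Indeed, in the last three rows \(\Lambda(\rho)\) is comparable, for large \(\rho\), to \(\rho\), \(\rho\log\rho\) and \(\rho^\alpha\) respectively.
\end{example}

The Brownian threshold is not caused by the degeneracy of \eqref{eq:state}. It is the same for the heat equation.

\begin{corollary}[Viscous Hamilton--Jacobi equation]\label{cor:heat}
Let \(\varpi\) be a nonzero concave modulus. For bounded Lipschitz \(h\ge0\), let \(u\) be the bounded viscosity solution of
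\[
\partial_tu+\tfrac12\Delta u-\varpi(|Du|)=0\quad\text{in }[0,T)\times\R^d,\qquad u(T,\cdot)=h.
\]
If \(\int_0^1r\varpi(r)^{-2}\dd r=\infty\), then \(u>0\) on \([0,T)\times\R^d\) whenever \(h\not\equiv0\). Otherwise there is an everywhere positive \(h\) for which \(u(0,\cdot)\equiv0\).
\end{corollary}

\begin{proof}
Take \(\varpi_1=\varpi\), \(\varpi_0=\varpi_2=0\) and \(X_s=x+W_s-W_t\). By Lemma~\ref{lem:WZ}(iii), \(u\) is the value function. The first assertion follows from Theorem~\ref{thm:smp}(i), since \(X_T\) has full support.

For the second, take \(N_n\) from \eqref{eq:Nn}, so that \(\eta_1(\mathrm e^{-n/2})^2\ge N_n\) for large \(n\). Put
\[
s_n=\tfrac12\sqrt{N_n},\qquad\nu=\tfrac18,\qquad\xi_n(x)=N_n^{-1}\log\cosh(s_nx_1).
\]
The functions \(\xi_n\) are nonnegative and tend to \(0\) locally uniformly. They are nonincreasing in \(n\), because \(a^{-2}\log\cosh a\) decreases on \((0,\infty)\). Let \(p=|\tanh(s_nx_1)|\). For large \(n\), wherever \(V_n\le\mathrm e^{-n}\) we have \(|DV_n|=s_npV_n\le\mathrm e^{-n/2}\). At such points,
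\[
\frac{\Hop[V_n]}{V_n}\le\frac{N_n}8+s_n^2\Bigl(p^2-\frac12\Bigr)-\sqrt{N_n}\,s_np=N_n\Bigl(\frac{p^2}4-\frac p2\Bigr)\le0.
\]
Lemma~\ref{lem:extinction} completes the proof.
\end{proof}

\end{document}
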